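# Structure-Aware Attention Preserves Subgraph Representations: Stable Guarantees with an Optimal Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structure-Aware Transformer of Chen, O'Bray and Borgwardt computes queries and keys from subgraph representations. Its expressivity theorem states that two nodes with different subgraph representations are separated by some attention parameters. These parameters depend on the two nodes, and the theorem requires countable attributes and two uniqueness assumptions. We prove a uniform and quantitative version with none of these restrictions. For graphs with at most $n$ nodes and subgraph representations in $\mathbb R^d$, almost every layer with $2n(d+1)+1$ heads separates all such pairs that any attention head with the same values can separate. On bounded sets, the distance between the outputs is bounded below linearly by the distance between the subgraph representations. We also prove matching lower bounds. As $n/d\to\infty$, the optimal number of heads is $(2+o(1))n(d+1)$ for linear values, $(2+o(1))nd$ for arbitrary values, and $(1+o(1))nd$ under the original uniqueness assumptions. In all three settings it is $\Theta(nd)$, uniformly in $n\ge3$ and $d$.

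## 1 Introduction

Many graph Transformers combine a graph neural network with global self-attention. In the Structure-Aware Transformer (SAT) of Chen et al. (2022), a *structure extractor* assigns a subgraph representation $h_v$ to each node $v$. These vectors determine the attention weights, while the values and the skip-connection use the input attributes. Hence $h_v$ reaches the next layer only through the softmax, and it is not evident that it survives.

Theorem 2 of Chen et al. (2022) addresses this question one pair of nodes at a time. A model, however, uses the same weights on every graph, and its subgraph representations are often continuous. To be as expressive as its extractor, it needs one layer whose output determines $h_v$, even though the surrounding keys and values are unknown.

**Contribution.** We determine when this is possible and how many heads it takes.

- We replace the uniqueness assumptions by a necessary and sufficient condition, and we remove countability.
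- We show that almost every sufficiently large layer works simultaneously for all graphs of bounded size, all extractors and all value maps, including linear ones. It satisfies a lower Lipschitz bound in $h_v$, with optimal dependence on the graph (Theorem 1).
- We find the optimal number of heads, including its leading constant (Theorem 2). Although $h_v$ has only $d$ coordinates, preserving it takes about $2nd$ heads, however wide the heads are.

Sections 2 and 3 cover earlier work and notation, and Section 4 states the results. The proofs are in the Appendix.

## 2 Related Work

**Expressivity of attention.** Zhu et al. (2023) reach a conclusion similar to that of Chen et al. through a generalized Weisfeiler–Lehman test. Han et al. (2024) show that softmax weights are injective in the query for a *fixed* key matrix satisfying rank conditions. This does not compare different graphs. Kajitsuka and Sato (2024) separate tokens across a finite family of sequences with separated tokens, and Furuya et al. (2024) separate token–measure pairs with pair-dependent parameters. In both models the skip-connection carries the query token. In SAT it does not carry $h_v$.

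**Generic measurements.** Sontag (2002), Dym and Gortler (2022) and Amir et al. (2023) show that $2D+1$ generic analytic or semialgebraic measurements retain the separating power of a whole family on a $D$-dimensional domain. See also Alberti et al. (2026). Our upper bound uses their dimension count, which by itself gives no stability. Indeed, Amir et al. prove that differentiable sum-pooling is never bi-Lipschitz in the multiset. Cârstea (2026) obtains Hölder stability for analytic inverse problems from an unspecified finite number of measurements. To get a Lipschitz bound, we apply the count to a closure of normalized differences, an idea from bi-Lipschitz projection arguments (Birbrair et al., 2020).

The lower bound $nd$ discussed by Amir et al. is half of their upper bound. It concerns recovery of the entire multiset, so it does not apply to recovery of one query.

**Secant varieties.** Our lower bounds need rank estimates for sums of translated subspaces. Lemma 3(i) adapts the stationarity lemma of Blomenhofer and Casarotti (2023), which they trace to Ådlandsvik and Nenashev, to a reducible diagonal action. Lemma 3(ii) is motivated by the superadditivity of secant defects (Zak, 1993). We prove both parts directly.

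## 3 Background

A graph $G$ has node set $V$, node attributes $x_u\in\mathbb R^p$, and possibly edge attributes. An extractor $\varphi$ produces $h_u=\varphi(u,G)\in\mathbb R^d$. Primes refer to a second graph $G'$.

**Structure-aware attention.** A head has parameters $\theta=(W_Q,b_Q,W_K)$, with any fixed query–key dimension, and a value map $f$ into a Euclidean space. We absorb the scaling factor into $W_K$ and omit the key offset, which cancels in the softmax. Put

$$
t_\theta(h)=W_K^\top(W_Qh+b_Q),\qquad
\Phi_G(t)=\frac{\sum_{u\in V}e^{\langle t,h_u\rangle}f(x_u)}{\sum_{u\in V}e^{\langle t,h_u\rangle}} .
$$

The head outputs $\mathrm{SA}_\theta(v)=\Phi_G(t_\theta(h_v))$. A layer $\Theta=(\theta_1,\dots,\theta_m)$ concatenates $m$ heads into $\mathrm{SA}_\Theta(v)$. All norms are Euclidean.

**The known guarantee.** We say that $G$ satisfies the *uniqueness assumptions* if it has at least two nodes, some attribute occurs exactly once, and some subgraph representation occurs exactly once. Suppose that $G$ satisfies them, the attribute space is countable, and $h_v\ne h'_{v'}$. Theorem 2 of Chen et al. (2022) then asserts that some $\theta$ and $f$ give $\mathrm{SA}_\theta(v)\ne\mathrm{SA}_\theta(v')$.

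## 4 Expressivity of Structure-Aware Attention

We first identify the graphs on which attention can respond to its query. We then give the uniform guarantee and determine its cost.

### 4.1 An Exact Condition

Define

$$
\sigma_f(G)=\sup_{\|t\|\le1}\|\Phi_G(t)-\Phi_G(0)\|.
$$

The numerator of $\Phi_G(t)-\Phi_G(0)$ is $\sum_u(f(x_u)-\Phi_G(0))e^{\langle t,h_u\rangle}$, and distinct exponentials are linearly independent. Thus $\sigma_f(G)=0$ exactly when $\mathbb E[f(x_u)\mid h_u]$ is constant for a uniformly random node $u$. In that case every head gives all nodes of $G$ the same output.

Call $G$ *dependent* if $x_u$ and $h_u$ are not independent. Equivalently, $\sigma_f(G)>0$ for some $f$, which can be taken to be the indicator of one attribute.

The uniqueness assumptions imply dependence, because conditioning on the unique attribute makes the nonconstant variable $h_u$ constant. The converse fails. An example is the four-node path with the degree as extractor, one label on the ends and another on the middle nodes.

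### 4.2 Uniform and Stable Expressivity

**Theorem 1.** *Let $m\ge 2n(d+1)+1$. For Lebesgue-almost every $\Theta$ and every $\rho>0$, there are constants $c,C>0$, depending only on $n,d,\rho,\Theta$, with the following property. Take any extractor, any value map $f$ shared by the heads, and any graphs $G,G'$ with at most $n$ nodes whose subgraph representations have norm at most $\rho$. Then, for all $v\in V$ and $v'\in V'$,*

$$
\|\mathrm{SA}_\Theta(v)-\mathrm{SA}_\Theta(v')\|\ \ge\ c\,\sigma_f(G)\,\|h_v-h'_{v'}\|. \tag{1}
$$

*If $G=G'$, then also*

$$
\|\mathrm{SA}_\Theta(v)-\mathrm{SA}_\Theta(v')\|\ \le\ C\,\sigma_f(G)\,\|h_v-h_{v'}\|. \tag{2}
$$

*For value maps with coordinates in $\{0,1\}$, such as one-hot values, $m\ge2nd+1$ suffices.*

The graphs may have different sizes, and the heads may have rank one. Inequality (2) shows that $\sigma_f(G)$ is the correct factor in (1).

The theorem also identifies every failure. If $h_v\neq h'_{v'}$, the outputs agree exactly when $\sigma_f(G)=\sigma_f(G')=0$ and $\Phi_G(0)=\Phi_{G'}(0)$. They then agree for all attention parameters.

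In the countable setting of Chen et al., one step of the proof gives more.

**Corollary 1.** *Fix an extractor and countable sets of node and edge attributes. Draw the entries of $\theta$ and the scalars $f(x)$ as independent standard Gaussians. Almost surely, $h_v\ne h'_{v'}$ implies $\mathrm{SA}_\theta(v)\ne\mathrm{SA}_\theta(v')$ for all dependent $G$ and all $G'$, of all sizes.*

### 4.3 The Optimal Number of Heads

Call a layer *faithful* on a class of graphs if, for every extractor, $h_v\ne h'_{v'}$ implies different outputs whenever $G,G'$ belong to the class. Each head may now have its own dimensions and its own value map. For graphs with at most $n$ nodes, define three minimal numbers of heads of a faithful layer:

- $H_{\rm lin}$, for graphs with $\sigma_{\rm id}(G)>0$ and affine value maps;
- $H_{\rm dep}$, for dependent graphs and arbitrary, possibly discontinuous, value maps;
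- $H_{\rm uni}$, for graphs satisfying the uniqueness assumptions and arbitrary value maps.

**Theorem 2.** *Let $n\ge3$, $d\ge1$ and $\varepsilon=11(d/n)^{1/3}$. Then*

$$
\begin{aligned}
(2-\varepsilon)\,n(d+1)&<H_{\rm lin}\le 2n(d+1)+1,\\
(2-\varepsilon)\,nd&<H_{\rm dep}\le 2nd+1,\\
(n-1)d-d^2/2&<H_{\rm uni}\le (n-1)d+2d^2+1 .
\end{aligned}
$$

*Moreover, $H_{\rm uni}\le H_{\rm dep}$, and all three numbers exceed $nd/2$. The lower bounds already hold for the fixed extractor that sums the attributes, in $\mathbb R^d$, of the edges incident to a node.*

The lower bound on $H_{\rm dep}$ uses only two node labels, so both head counts in Theorem 1 are asymptotically optimal. Designed weights therefore do no better than random weights to leading order. The uniqueness assumptions save exactly a factor of two as $n/d\to\infty$.

The colliding nodes in our proof have the same attribute and the same degree. The skip-connection and feed-forward network of the SAT layer therefore cannot separate them either.

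The factor two comes from the softmax normalization. Replacing a configuration of keys by several translated copies leaves $\Phi_G$ unchanged. Two different sets of translations thus give indistinguishable graphs, and we show that perturbing them moves the outputs in nearly $2nd$ independent directions. With fewer heads than that, these perturbations can cancel a change of the query.

## 5 Discussion

A single structure-aware layer with generic weights preserves its subgraph representations stably, under the weakest possible condition on the graph. The number of heads it uses is asymptotically optimal.

**Limitations.** The constants in Theorem 1 come from compactness and are not explicit. Theorem 2 concerns exact, worst-case separation by one layer, and does not rule out good approximate behavior with few heads. It counts heads rather than total width, and the value maps used for $H_{\rm dep}$ and $H_{\rm uni}$ are high-dimensional.

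**Future work.** We have not determined the leading constants when $d$ is comparable to or larger than $n$. It would also be useful to quantify how $c$ improves as heads are added.

## References

- Alberti, G. S., Poletti, D., Sanna, S., and Santacesaria, M. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.
- Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- Birbrair, L., Fernandes, A., and Jelonek, Z. On the extension of bi-Lipschitz mappings. arXiv:2001.00753, 2020.
- Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Cârstea, C. I. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.
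- Chen, D., O'Bray, L., and Borgwardt, K. Structure-aware Transformer for graph representation learning. *ICML*, 2022.
- Dym, N. and Gortler, S. J. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
- Furuya, T., de Hoop, M. V., and Peyré, G. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
- Han, D., Pu, Y., Xia, Z., et al. Bridging the divide: Reconsidering softmax and linear attention. arXiv:2412.06590, 2024.
- Kajitsuka, T. and Sato, I. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.
- Zak, F. L. *Tangents and Secants of Algebraic Varieties*. AMS, 1993.
- Zhu, W., Wen, T., Song, G., Wang, L., and Zheng, B. On structural expressive power of graph Transformers. arXiv:2305.13987, 2023.

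# Appendix

Section A.1 proves Theorem 1 and Corollary 1. Section A.2 proves the upper bounds of Theorem 2. Section A.3 establishes two rank lemmas, which Section A.4 uses for the lower bounds.

## A Theoretical Analysis

"Generic" means outside the zero set of a nonzero real-analytic function. Such a zero set is closed and has measure zero.

### A.1 Uniform and Stable Expressivity

**Lemma 1.** *Let $F(z,\theta)=\sum_{j=1}^M\gamma_j(z)e^{\ell_j(z,\theta)}$ on $\mathbb R^D\times\mathbb R^N$, where $\gamma_j,\ell_j$ are real polynomials and all $\ell_j$ are homogeneous of the same degree $s\ge1$ in $\theta$. Let $m>D$. For almost every $(\theta_1,\dots,\theta_m)$ and every $\rho$, there is $C$ such that*

$$
|F(z,\theta)|+\|\nabla_\theta F(z,\theta)\|\le C\max_i|F(z,\theta_i)|
\qquad\text{whenever }\|z\|,\|\theta\|\le\rho .
$$

*Proof.* **A finite expansion.** For $\ell\in\mathbb R^M$, consider the algebra $\mathbb R[X]/\prod_j(X-\ell_j)$ and write $\exp(X)=\sum_{k<M}\beta_k(\ell)X^k$ in it. The $\beta_k$ are entries of the exponential of a companion matrix, so they are analytic, and $\beta_k(0)=1/k!$. Evaluating at $X=\ell_j$ gives

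$$
F(z,\theta)=\sum_{k<M}\beta_k(\ell(z,\theta))P_k(z,\theta),\qquad P_k=\sum_j\gamma_j\ell_j^k .
$$

Let $\mathcal P$ be the finite-dimensional Euclidean space of tuples $U=(U_k)_{k<M}$, where $U_k$ is a homogeneous polynomial of degree $sk$ in $\theta$. The map $P(z)=(P_k(z,\cdot))_k\in\mathcal P$ is polynomial in $z$. Define

$$
\widetilde F(z,U;\theta)=\sum_{k<M}\beta_k(\ell(z,\theta))U_k(\theta).
$$

If $U\ne0$ and $k$ is its first nonzero index, then $\widetilde F(z,U;\delta\theta)=\delta^{sk}(U_k(\theta)/k!+O(\delta))$ as $\delta\to0$. Hence $\widetilde F(z,U;\cdot)$ is not identically zero.

**A dimension count.** Let $\Gamma$ be the closure of $\{(z,P(z)/\|P(z)\|):P(z)\ne0\}$. The graph of a semialgebraic map has the dimension of its domain, and closure preserves semialgebraicity and dimension. Every semialgebraic set is a finite union of smooth manifolds of at most its dimension (Bochnak et al., 1998, §§2.2, 2.8, 2.9). So $\Gamma$ is a finite union of manifolds of dimension at most $D$.

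Suppose that $g\in\Gamma$ and $\widetilde F(g;\theta_i)=0$ for all $i$. A nonzero analytic function vanishes to finite order. Thus there are multi-indices $\alpha_i$ with

$$
\partial_\theta^{\alpha_i}\widetilde F(g;\theta_i)=0,\qquad
\nabla_\theta\partial_\theta^{\alpha_i}\widetilde F(g;\theta_i)\ne0\qquad(1\le i\le m).
$$

Fix the $\alpha_i$ and the manifold containing $g$. By the implicit function theorem, these conditions define a manifold of dimension at most $D+mN-m<mN$. Its projection to $(\theta_1,\dots,\theta_m)$ is null, and there are countably many choices. So for almost every tuple, $\max_i|\widetilde F(g;\theta_i)|>0$ on all of $\Gamma$.

**Compactness.** This maximum is bounded away from zero on the compact set $\Gamma\cap\{\|z\|\le\rho\}$. On that set, $\widetilde F$ and $\nabla_\theta\widetilde F$ are bounded for $\|\theta\|\le\rho$. Multiplying by $\|P(z)\|$ proves the claim when $P(z)\ne0$. If $P(z)=0$, then $F(z,\cdot)\equiv0$. ∎

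**Lemma 2.** *Suppose $\|h_v\|,\|h'_{v'}\|\le\rho$, and let $\Delta=\sup_{\|\theta\|\le\rho+3}\|\mathrm{SA}_\theta(v)-\mathrm{SA}_\theta(v')\|$. Then*

$$
\sigma_f(G)\|h_v-h'_{v'}\|\le(2+4\rho)\Delta .
$$

*Proof.* Write $q=h_v$ and $q'=h'_{v'}$, and assume $\delta=\|q-q'\|>0$. Take a unit vector $w$, $s\in[0,1]$ and $\eta\in[0,\delta]$. With $g=\eta(q-q')/\delta^2$, set

$$
W_Q=e_1g^\top,\qquad b_Q=(s-\langle g,q'\rangle)e_1,\qquad W_K=e_1w^\top .
$$

Then $\|\theta\|\le\rho+3$, $t_\theta(q)=(s+\eta)w$ and $t_\theta(q')=sw$. Therefore $\|\Phi_G((s+\eta)w)-\Phi_{G'}(sw)\|\le\Delta$. Comparing with the case $\eta=0$ eliminates $G'$:

$$
\|\Phi_G((s+\eta)w)-\Phi_G(sw)\|\le2\Delta .
$$

Every point of the unit ball is reached from $0$ in $\lceil1/\delta\rceil\le(1+2\rho)/\delta$ such steps. ∎

**Proof of Theorem 1.** There are finitely many pairs of graph sizes, so fix one and list $v,v'$ first. Let $y_u,y'_{u'}$ denote one coordinate of the values. That coordinate of $\mathrm{SA}_\theta(v)-\mathrm{SA}_\theta(v')$, multiplied by the two softmax denominators, is

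$$
F=\sum_{u,u'}(y_u-y'_{u'})\exp\big(\langle t_\theta(h_v),h_u\rangle+\langle t_\theta(h'_{v'}),h'_{u'}\rangle\big).
$$

Lemma 1 applies with $s=2$, $z=(h,h',y,y')$ and $D\le2n(d+1)$. Since $F$ is linear in $(y,y')$, its conclusion extends to unbounded values. For values in $\{0,1\}$, apply it instead to each of the finitely many choices of $(y,y')$, with $D\le2nd$.

On bounded sets the denominators are bounded above and away from zero. Squaring the inequality and summing over the coordinates of $f$ gives

$$
\Delta\le C'\|\mathrm{SA}_\Theta(v)-\mathrm{SA}_\Theta(v')\|,
$$

with $C'$ independent of $f$. Lemma 2 now gives (1).

For (2), let $Q(t)=\sum_u(f(x_u)-\Phi_G(0))e^{\langle t,h_u\rangle}$. Apply Lemma 1 coordinatewise with $s=1$, choosing the sample points in the unit ball. At those points $\|Q\|\le ne^\rho\sigma_f(G)$. As above, $Q$ and its Jacobian are therefore $O(\sigma_f(G))$ on each bounded set.

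Since $\Phi_G(t)-\Phi_G(0)=Q(t)/\sum_ue^{\langle t,h_u\rangle}$, the map $\Phi_G$ is $O(\sigma_f(G))$-Lipschitz on each ball. Composing with the affine maps $t_{\theta_i}$ proves (2). ∎

**Proof of Corollary 1.** Fix the two graphs and nodes. As $G$ is dependent, $\sigma_f(G)=0$ confines finitely many values of $f$ to a proper linear subspace. Hence $\sigma_f(G)>0$ almost surely. By Lemma 2, the output difference is then a nonzero analytic function of $\theta$, so it is almost surely nonzero. There are only countably many pairs to consider. ∎

### A.2 Upper Bounds on the Number of Heads

The bound on $H_{\rm lin}$ is Theorem 1 with $f=\mathrm{id}$. The inequality $H_{\rm uni}\le H_{\rm dep}$ follows from Section 4.1.

For the other two bounds, let $f$ list all monomials of degree less than $2n$. On the at most $2n$ attributes of $G$ and $G'$, every indicator is a linear functional of $f$, by polynomial interpolation. Equal outputs thus force each head to give each attribute the same total weight in both graphs.

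If $G$ is dependent, some indicator has $\sigma>0$. The binary case of Theorem 1 then shows that $2nd+1$ heads force $h_v=h'_{v'}$.

Now let both graphs satisfy the uniqueness assumptions, and suppose that the outputs of the following heads agree.

1. **One head with $t\equiv0$.** The attribute frequencies agree. The least positive frequency is $1/|V|=1/|V'|$, and some attribute occurs exactly once in both graphs. Let $u_1$ be its node in $G$. Its attention weight is $1/(1+L(t))$, where $L(t)=\sum_{u\ne u_1}e^{\langle t,h_u-h_{u_1}\rangle}$. Define $L'$ likewise.

2. **The $(n-1)d$ heads with $t\equiv se_j$, for $1\le s<n$ and $1\le j\le d$.** These give the first $n-1$ power sums of the numbers $e^{\langle e_j,h_u-h_{u_1}\rangle}$, $u\ne u_1$. By Newton's identities, the corresponding multisets agree in the two graphs. Hence $L(se_j)=L'(se_j)=:\psi_j(s)$ for all real $s$. Some $\psi_j$ is strictly convex, since the $h_u$ are not all equal.

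3. **The $2d^2$ heads with $t(h)=\langle h,e_k\rangle e_j$ or $t(h)=(\langle h,e_k\rangle+1)e_j$, for $1\le j,k\le d$.** For a strictly convex $\psi_j$, the function $\psi_j(s+1)-\psi_j(s)$ is strictly increasing. It takes the same value at $\langle h_v,e_k\rangle$ and $\langle h'_{v'},e_k\rangle$ for every $k$. Hence $h_v=h'_{v'}$. ∎

### A.3 Rank Estimates

Let $(\tau_i)_{i\in I}$ be finitely many distinct vectors in $\mathbb R^{d'}$, and let $\operatorname{rk}S$ be the rank of $(\tau_i)_{i\in S}$. Put

$$
D_z=\operatorname{diag}(e^{\langle\tau_i,z\rangle})_{i\in I},\qquad
\mathcal T=\{(\langle\tau_i,\xi\rangle)_{i\in I}:\xi\in\mathbb R^{d'}\}.
$$

A subspace $\mathcal W\subset\mathbb R^I$ is *$K$-sparse* if $|S|\le K\dim\mathcal W|_S$ for every $S\subset I$, where $|_S$ denotes coordinate projection. Note that $\dim\mathcal T|_S=\operatorname{rk}S$.

**Lemma 3.** *Let $\mathcal W$ be $K$-sparse and $R\ge1$ an integer. Then $\sum_{u=1}^RD_{z_u}\mathcal W=\mathbb R^I$ for generic $z_1,\dots,z_R$ in each of these cases:*

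*(i) $R\ge K+\frac12\dim\mathcal W$;*

*(ii) $\mathcal W=\mathcal T$ and $R\ge2K-1$.*

*Proof.* Suppose not. Restrict to a minimal set of coordinates on which the conclusion fails. The hypotheses persist, and we keep the notation. Write

$$
\nu=\dim\mathcal W,\qquad \mathcal V_r(\mathbf z)=\sum_{u\le r}D_{z_u}\mathcal W.
$$

By minimality, a generic $\mathcal V_R(\mathbf z)$ is a hyperplane $\lambda(\mathbf z)^\perp$ with every $\lambda_i\ne0$.

Let $\iota_r$ be the generic value of $\dim\mathcal V_{r+1}-\dim\mathcal V_r$. Translating all points by $c$ multiplies $\mathcal V_r$ by $D_c$, so generically $\iota_r=\nu-\dim(\mathcal W\cap\mathcal V_r)$. Thus $\nu=\iota_0\ge\iota_1\ge\cdots\ge0$, and

$$
|I|=1+\sum_{j=1}^R\iota_{R-j}. \tag{3}
$$

**Case (i).** We claim that $\iota_r=\iota_{r+1}<\nu$ is impossible for $r<R$. Suppose it holds, so that $r\geq 1$. Generically, $\mathcal W\cap\mathcal V_r$ is then nonzero and does not change when one point is added. It therefore does not change when one point is replaced by another. Replacing the points one at a time shows that it is the same for almost every pair of $r$-tuples.

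By Fubini's theorem, a fixed $y\ne0$ lies in $\mathcal V_r(\mathbf z)\subset\mathcal V_R(\mathbf z)$ for almost every $\mathbf z$. Translate and apply Fubini again. For some generic $\mathbf z$ and almost every $c$, we get $D_cy\in\mathcal V_R(\mathbf z)$, that is,

$$
\sum_i\lambda_iy_ie^{\langle\tau_i,c\rangle}=0.
$$

The $\tau_i$ are distinct and all $\lambda_i\ne0$, so $y=0$. This contradiction proves the claim.

It follows that $\iota_{R-j}\ge\min(\nu,j)$. By (3),

$$
|I|\ge1+R\nu-\tfrac12\nu(\nu-1)>K\nu,
$$

contradicting sparsity.

**Case (ii).** For $\mu\in\mathbb R^I$, put $P_\mu(z)=\sum_i\mu_ie^{\langle\tau_i,z\rangle}$. Then $\mu\perp D_z\mathcal T$ if and only if $\nabla P_\mu(z)=0$. Fix a generic $\mathbf z$, near which $\lambda$ can be chosen smoothly, and then a generic extra point $z$. For $A\subset\{1,\dots,R\}$, define

$$
\Lambda_A=\{\mu:\nabla P_\mu(z_u)=0\text{ for all }u\notin A\},\qquad
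N_A=\{\nabla P_\mu(z):\mu\in\Lambda_A\}.
$$

By rank–nullity, $\dim N_A=\iota_{R-|A|}$.

Fix $\xi\in\mathbb R^{d'}$, and let $\mu^u$ be the derivative of $\lambda$ as $z_u$ moves in direction $\xi$. Differentiating the identities $\nabla P_\lambda(z_k)=0$ gives

$$
\mu^u\in\Lambda_{\{u\}},\qquad \nabla P_{\mu^u}(z_u)=-\nabla^2P_\lambda(z_u)\xi .
$$

The vector $\lambda^\xi=(\lambda_i\langle\tau_i,\xi\rangle)_i$ satisfies $\nabla P_{\lambda^\xi}=(\nabla^2P_\lambda)\xi$. Consequently $\lambda^\xi+\sum_u\mu^u\in\Lambda_\emptyset$, and so $\lambda^\xi\in\sum_u\Lambda_{\{u\}}$. Thus $\sum_uN_{\{u\}}$ contains the image of $\nabla^2P_\lambda(z)$.

This Hessian has rank $\nu$ for generic $z$. Indeed, by the Cauchy–Binet formula, its determinant on the span of the $\tau_i$ is

$$
\sum_{B\text{ basis}}\det(\tau_B)^2\Big(\prod_{i\in B}\lambda_i\Big)e^{\langle\sum_{i\in B}\tau_i,\,z\rangle}.
$$

Choose $\zeta$ such that the weights $\langle\tau_i,\zeta\rangle$ are distinct. A matroid with distinct weights has a unique basis of maximum weight. Its term dominates along $z=s\zeta$ as $s\to\infty$, so the determinant is not identically zero.

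Order the spaces $N_{\{u\}}$ greedily by the dimension they add. The added dimensions are nonincreasing and total at least $\nu$, so the first $j$ spaces span dimension at least $j\nu/R$. Their sum lies in some $N_A$ with $|A|=j$. Hence $\iota_{R-j}\ge j\nu/R$, and (3) gives

$$
|I|\ge1+\tfrac12\nu(R+1)>K\nu,
$$

again contradicting sparsity. ∎

The next lemma extracts a sparse family from any layer with few heads.

**Lemma 4.** *Let $K>0$, and let $t_1,\dots,t_m:\mathbb R^d\to\mathbb R^d$ be affine, with $m\le Kd$. There exist a point $q_0$, a dimension $1\le d'\le d$, a set $I\subset\{1,\dots,m\}$, and injective linear maps $J(q):\mathbb R^{d'}\to\mathbb R^d$, smooth in $q$ near $q_0$, such that the functions $\tau_i(q)=J(q)^\top t_i(q)$ satisfy:*

1. *Near $q_0$, each $\tau_j(\cdot)$ is zero or equals some $\tau_i(\cdot)$ with $i\in I$.*
2. *The vectors $\tau_i=\tau_i(q_0)$, $i\in I$, are distinct and nonzero, and their space $\mathcal T$ is $K$-sparse.*

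*Proof.* Choose $q_0$ generic, so that every subfamily of $\{t_i(q)\}\cup\{t_i(q)-t_j(q)\}$ has constant rank near $q_0$. Let $\varrho(S)$ be the rank of $(t_i(q_0))_{i\in S}$.

Choose $S_0$ maximizing $|S|-K\varrho(S)$, taking $S_0=\emptyset$ if the maximum is zero. Since $m\le Kd$, we have $\varrho(S_0)<d$. Let the columns of $J(q)$ be a smooth basis of $\{t_i(q):i\in S_0\}^\perp$, which exists by constant rank.

The functions $\tau_i$ with $i\in S_0$ vanish. For $S$ disjoint from $S_0$, maximality gives

$$
\operatorname{rank}(\tau_i(q_0))_{i\in S}=\varrho(S\cup S_0)-\varrho(S_0)\ge|S|/K .
$$

In particular, these vectors are nonzero.

If $\tau_i(q_0)=\tau_j(q_0)$, then $t_i-t_j$ lies in the span of $(t_k)_{k\in S_0}$ at $q_0$. By constant rank it does so nearby, and $\tau_i\equiv\tau_j$. Let $I$ contain one representative of each such class outside $S_0$. ∎

### A.4 Lower Bounds on the Number of Heads

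Given a layer with few heads, we apply Lemma 4 to the maps $t_i=t_{\theta_i}$, with $K$ specified below. Put $I_0=I\cup\{0\}$ and $\tau_0\equiv0$.

**From full rank to a collision.** A *pattern* $\pi$ is a finite family of positions $z_u\in\mathbb R^{d'}$ and values $y_u\in\mathbb R$, with a distinguished node $v$. Write

$$
\bar y_\pi(\tau)=\frac{\sum_uy_ue^{\langle\tau,z_u\rangle}}{L_\pi(\tau)},\qquad L_\pi(\tau)=\sum_ue^{\langle\tau,z_u\rangle}.
$$

Let $G(q,\pi)$ be a complete graph with

$$
x_u=y_ue_1,\qquad h_u=q+J(q)(z_u-z_v).
$$

The edge-sum extractor realizes any such $h$ on three or more nodes. Indeed, adding $\xi/2,\xi/2,-\xi/2$ to the edges $uw,uw',ww'$ adds $\xi$ to $h_u$ alone.

We have $h_v=q$. If all $y_u\in\{0,1\}$ (the *binary case*), or if the value maps $f_i$ are affine (the *affine case*), then head $i$ outputs

$$
f_i(0)+\bar y_\pi(\tau_i(q))\,\big(f_i(e_1)-f_i(0)\big)
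$$

at $v$. So the distinguished nodes of $G(q_0,\pi)$ and $G(q,\pi')$ have equal outputs whenever

$$
\bar y_\pi(\tau_i)-\bar y_{\pi'}(\tau_i(q))=0\qquad(i\in I_0). \tag{4}
$$

We will solve (4) at $q=q_0$ with a Jacobian of full row rank in the pattern variables. In the binary case we vary only positions, so equation $0$ stays true and only the rows $I$ are needed. In the affine case we vary values too and use the rows $I_0$. The implicit function theorem then gives nearby solutions with $q\ne q_0$, which are collisions.

Our patterns have $\operatorname{Cov}(y_u,z_u)\ne0$, which persists under small perturbations. Since $J(q)$ is injective, both graphs have $\sigma_{\rm id}>0$ and are dependent. The layer is therefore not faithful.

To compute the Jacobian, take a node $u$ with $y_u=1$. Moving its position with velocity $\xi$ and its value with velocity $\eta$ changes $\bar y_\pi(\tau)$ at rate

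$$
\frac{e^{\langle\tau,z_u\rangle}}{L_\pi(\tau)}\Big[(1-\bar y_\pi(\tau))\langle\tau,\xi\rangle+\eta\Big]. \tag{5}
$$

**The bounds $nd/2$ and $(n-1)d-d^2/2$.** Suppose $m\le Kd$, where $K=n/2$ or $K=n-1-d/2>0$. Let $\pi=\pi'$ consist of $v$, with position and value zero, and $n-1$ generic positions with value one. We work in the binary case.

By (5), after scaling rows, the Jacobian has image containing $\sum_{u=1}^{n-1}D_{z_u}\mathcal T$. This is $\mathbb R^I$ by Lemma 3(ii) or 3(i), respectively. Generic positions are distinct and have nonzero sum. Hence the covariance is nonzero, and the colliding graphs also satisfy the uniqueness assumptions. All three thresholds therefore exceed $Kd$.

**The factor two: parameters.** We may assume $\varepsilon<2$. Put $\omega=(n/d)^{1/3}>5$ and

$$
l=\lfloor\omega\rfloor,\qquad r=\Big\lfloor\frac n{l+2}\Big\rfloor-4,\qquad
\kappa=r-l(d+1),\qquad K=2l\kappa-d-2 .
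$$

Since $l\ge5$,

$$
\begin{aligned}
K&\ge2n-\frac{4n}{l+2}-10l-2l^2(d+1)-d-2\\
&\ge2n-\frac{4n}{\omega}-7l^2d\ \ge\ (2-\varepsilon)n .
\end{aligned}
$$

In particular, $K$, $\kappa$ and $r$ are positive integers. It suffices to find a collision when $m\le Kd$ in the binary case, and when $m\le K(d+1)$ in the affine case. Apply Lemma 4 with parameter $K$ or $K(d+1)/d$, respectively.

**Two indistinguishable patterns.** Choose $w$ with $\langle\tau_i,w\rangle\ne0$ for all $i\in I$. For vectors $a_j,b_k,\zeta$ and a number $M$ to be chosen, form a core pattern with:

- value one at $a_1,\dots,a_r$ and at $\zeta\pm Mw$;
- value zero at $\pm Mw$.

Let $\pi$ and $\pi'$ be the disjoint unions of its translates by the entries of

$$
B=(b_1,\dots,b_l,Mw,-Mw)\quad\text{and}\quad B'=(b_{l+1},\dots,b_{2l},Mw,-Mw),
$$

respectively. Each has $(r+4)(l+2)\le n$ nodes. In each, distinguish a node with value zero, which will not be perturbed.

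Write $L_B(\tau)=\sum_{b\in B}e^{\langle\tau,b\rangle}$, and likewise $L_{B'}$. These factors cancel in the softmax, so $\bar y_\pi=\bar y_{\pi'}=:\bar y$ everywhere. Thus (4) holds at $q_0$. Moreover,

$$
\frac1{1-\bar y(\tau)}=1+e^{\langle\tau,\zeta\rangle}+\frac{\sum_je^{\langle\tau,a_j\rangle}}{2\cosh(M\langle\tau,w\rangle)} .
$$

As $M\to\infty$, the value of this expression at $\tau_i$ tends to $\phi_i=1+e^{\langle\tau_i,\zeta\rangle}$ for $i\in I$. At $\tau_0$ it equals $\phi_0=2+r/2$. Also, $L_B(\tau_i)/L_{B'}(\tau_i)\to1$ for all $i\in I_0$.

Keep the Jacobian columns belonging to the nodes $a_j+b_k$ of both patterns, and multiply row $i$ by $L_\pi(\tau_i)/(1-\bar y(\tau_i))$. By (5), the resulting matrix converges as $M\to\infty$ to a matrix with image

$$
\sum_{j=1}^rD_{a_j}\sum_{k=1}^{2l}D_{b_k}\mathcal W_0 . \tag{6}
$$

In the binary case, $\mathcal W_0=\mathcal T$. In the affine case,

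$$
\mathcal W_0=\{(\langle\tau_i,\xi\rangle+\eta\phi_i)_{i\in I_0}:\xi\in\mathbb R^{d'},\ \eta\in\mathbb R\}.
$$

**Sparsity of $\mathcal W_0$.** In both cases $\dim\mathcal W_0\le d+1$. We claim that $\mathcal W_0$ is $(K+1)$-sparse for generic $\zeta$. The binary case is immediate. In the affine case, every $S\subset I$ satisfies

$$
|S|\le K\,\frac{d+1}{d}\operatorname{rk}S\le K(\operatorname{rk}S+1).
$$

There are three kinds of coordinate sets to check.

- If $(\tau_i)_{i\in S}$ is linearly independent, then $\dim\mathcal W_0|_S=|S|$.
- Otherwise, take a nontrivial relation $\sum_{i\in S}\lambda_i\tau_i=0$. The $\tau_i$ are distinct and nonzero, so $\sum_{i\in S}\lambda_i\phi_i\ne0$ for generic $\zeta$. Hence $\dim\mathcal W_0|_S=\operatorname{rk}S+1$.
- Since $\tau_0=0$ and $\phi_0\ne0$, we always have $\dim\mathcal W_0|_{S\cup\{0\}}=\operatorname{rk}S+1$.

In each case the required inequality follows.

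**Full rank.** Since $2l\kappa=K+d+2\ge(K+1)+(d+1)/2$, Lemma 3(i) shows that $2l\kappa$ generic translates of $\mathcal W_0$ span the whole space. Split them into $\kappa$ groups of $2l$. On any coordinate set $S$, the groups have the same generic dimension, which must be at least $|S|/\kappa$.

Therefore $\mathcal W_1=\sum_{k=1}^{2l}D_{b_k}\mathcal W_0$ is $\kappa$-sparse for generic $b_k$. Its dimension is at most $2l(d+1)$, and $r=\kappa+l(d+1)$. A second application of Lemma 3(i) shows that (6) is the whole space for generic $a_j$. Fix these choices. The Jacobian then has full row rank for all sufficiently large $M$.

Finally, in either pattern, the mean position of the nodes with value one minus that of the nodes with value zero is $(\sum_ja_j+2\zeta)/(r+2)$. This is nonzero for generic $a_j$, so the covariance condition holds and we obtain a collision. Hence

$$
H_{\rm dep}>Kd\ge(2-\varepsilon)nd,\qquad H_{\rm lin}>K(d+1)\ge(2-\varepsilon)n(d+1),
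$$

which completes the proof of Theorem 2. ∎
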